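# Semiparametric additive isotonic regression with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimation in the semiparametric additive isotonic regression model when the number $d$ of linear covariates and the number $J$ of monotone components grow with the sample size $n$. The components have slopes bounded away from zero and infinity, and the errors have finite variance. The linear covariates are a smooth additive function of the isotonic covariates plus a remainder. If the remainder is independent of the isotonic covariates and meets a leverage condition, $n-d$ may be as small as a power of $\log n$. Under general dependence we assume fourth moments and $d=o(\sqrt n)$. For regular designs with Lipschitz densities and $J=o((n-d)^{1/6})$, linear contrasts of the estimated coefficient are asymptotically equivalent to those of an oracle least squares estimator. Each isotonic component then has the classical cube-root limit with $n$ replaced by $n-d$, so its oracle property holds if and only if $d/n\to0$. We also compute the asymptotic bias of the coefficient, and deduce that the order of $J$ cannot be increased under these assumptions.

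**Keywords:** Isotonic regression; Semiparametric model; Many regressors; Asymptotic bias; Oracle property

## 1. Introduction

Consider the semiparametric additive isotonic regression model

$$Y_i=\mu_0+X_i'\beta_0+\sum_{j=1}^J h_j(W_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in\mathbb R^d$, $W_i\in[0,1]^J$ and each $h_j$ is nondecreasing. Least squares fits this model without a tuning parameter. For $J=1$, Huang (2002) obtained a normal limit for the estimator $\hat\beta$ and a cube-root limit for $\hat h_1$. For the model without $X$, Mammen and Yu (2007) established the *oracle property*: $\hat h_j$ has the limit law it would have if the other components were known.

Cheng (2009, Theorem 1) gave both conclusions for (1.1), with pairwise independent isotonic covariates and sub-exponential errors. Later work on the model includes Cheng et al. (2012) and Yu (2014). Han and Wellner (2018) studied rates for additive shape-constrained fits with heavy-tailed errors, and Ren (2026) derived limit laws on lattice designs. As far as we know, the published limit theorems for this estimator all keep $d$ and $J$ fixed.

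Fixing $d$ excludes even a model with one intercept for each pair of observations. When $d$ is proportional to $n$, the fitted linear part is not consistent, so one cannot argue that it is negligible because it converges faster than $\hat h_j$. Cattaneo et al. (2018) treat many regressors for series estimators, which are linear in the responses. Han (2023) obtains risk asymptotics for convex-constrained least squares, including isotonic regression, from Gaussian linear measurements. Neither gives the limit laws of the estimators in (1.1).

Let $m=n-d-1$. We assume slopes bounded away from zero and infinity, finite error variance and the design conditions of Section 2. Our results are as follows.

1. Both conclusions of Cheng's theorem extend to growing $d$ and $J=o(m^{1/6})$, with $\hat h_j$ normalized by $m^{1/3}$ in place of $n^{1/3}$. If $X$ is a smooth additive function of $W$ plus an independent remainder satisfying a leverage condition, any $d$ with $m\ge(\log n)^9$ is allowed. Under general dependence we allow $d=o(\sqrt n)$. The limit for $\hat h_j$ uses Lipschitz design densities, or Hölder densities and a smaller $J$.
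2. If the derivatives of the components are equicontinuous, we find an explicit asymptotic bias of $\hat\beta$. It implies that the centered normal limit can fail when $J$ is of order $m^{1/6}$.

The isotonic covariates may be dependent, although for fixed $d$ and $J$ we claim no novelty on that account. Ren (2026, Remark 2.4) notes that the argument of Mammen and Yu uses a uniform bound on the fitted components for which no complete proof seems to be available. We do not use such a bound.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2. Main results

### 2.1. Preliminary analysis

The $W_i$ are independent copies of $W=(W^1,\dots,W^J)$. The errors are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$. Their law is fixed. Everything else, including $d\ge1$ and $J\ge1$, may depend on $n$. We normalize by $\int_0^1h_j=0$. Primes denote transposes and dots denote derivatives.

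Let $(\hat\mu,\hat\beta,\hat h_1,\dots,\hat h_J)$ be any measurable minimizer of

$$\sum_{i=1}^n\Big(Y_i-\mu-X_i'\beta-\sum_{j=1}^Jf_j(W_{ij})\Big)^2 \tag{2.1}$$

over $\mu\in\mathbb R$, $\beta\in\mathbb R^d$ and nondecreasing $f_j$. A minimizer exists because the possible fitted vectors form a finitely generated cone. We take $\hat h_j$ to be a right-continuous step function with $\int_0^1\hat h_j=0$, jumping only at the $W_{ij}$ other than the smallest. Let $\hat\sigma^2$ be the minimum of (2.1) divided by $m$.

Write the linear covariates as

$$X_i=\zeta_0+\sum_{j=1}^J\zeta_j(W_{ij})+U_i, \tag{2.2}$$

with a constant vector $\zeta_0$ and nonrandom functions $\zeta_j$ satisfying $\int_0^1\zeta_j=0$. Let $\mathbf U$ be the $n\times d$ matrix with rows $(U_i-\bar U)'$, and let $S=\mathbf U'\mathbf U$. Let $\Pi$ project orthogonally onto the span of the constant vector and the columns of $\mathbf U$, and put $M=\mathrm{Id}-\Pi$. Define

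$$\tilde\beta=\beta_0+S^{-1}\mathbf U'\varepsilon,\qquad s(a)=(a'S^{-1}a)^{1/2}.$$

Thus $\tilde\beta$ is the ordinary least squares estimator available to an oracle who can remove the additive effect of $W$ from both $X$ and $Y$. Given the covariates, $a'\tilde\beta$ has standard deviation $\sigma s(a)$.

In the following conditions, $0<c_0\le1\le C_0$ are fixed and $L=L_n\ge1$.

**C1.** $c_0\le\{h_j(w)-h_j(u)\}/(w-u)\le C_0$ for all $j$ and $u\ne w$.

**C2.** The densities $p_j$ of $W^j$ and $p_{jl}$ of $(W^j,W^l)$, $j\ne l$, satisfy $c_0\le p_j\le C_0$ and $p_{jl}\le C_0$. For all square-integrable $f_j$,
$$c_0\sum_j\operatorname{Var}f_j(W^j)\le\operatorname{Var}\sum_jf_j(W^j)\le C_0\sum_j\operatorname{Var}f_j(W^j).$$

**C3.** One of the following holds.

(a) The pairs $(U_i,W_i)$ are i.i.d., $E(U\mid W^j)=0$ for each $j$, and $\Sigma=EUU'$ is nonsingular. For all $z$, $E\{(z'U)^4\mid W\}\le C_0(z'\Sigma z)^2$. Each $\Sigma^{-1/2}\zeta_j$ is $L$-Lipschitz, and $d=o(\sqrt n)$.

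(b) The $U_i$ are nonrandom, $S$ is nonsingular, and $\min_iM_{ii}\ge c_0m/n$. Each $\zeta_j$ is twice continuously differentiable, and $s(\dot\zeta_j(w))$ and $s(\ddot\zeta_j(w))$ are at most $Lm^{-1/2}$ for all $w$.

**C4.** $m\ge(\log n)^9$, $J=o(m^{1/6})$ and $LJ=O(m^{1/6})$.

The variance inequalities in C2 hold under pairwise independence. They also hold if the joint density of $W$ lies between two fixed positive constants. In case (a), (2.2) is the projection of $X$ onto the additive functions of $W$, and $X$ may even be a nonadditive function of $W$. In case (b), the average of the $M_{ii}$ is $m/n$, and we ask that none be much smaller than this.

**Proposition 2.1.** *Under C1–C4, $\hat\sigma^2\to\sigma^2$ in probability. For every nonrandom $a=a_n\ne0$,*
$$a'(\hat\beta-\tilde\beta)=O_P\big(LJm^{-1/6}\big)\,s(a). \tag{2.3}$$

**Remark 2.1.** By conditioning, the results for case (b) also apply to random $U_1,\dots,U_n$ that are independent of the $W_i$ and the errors, and satisfy the conditions with probability tending to one. The $U_i$ need not be independent or identically distributed.

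### 2.2. Asymptotic distribution

For the monotone components we add one condition.

**C5.** For a fixed $\alpha\in(0,1]$, all $p_j$ and $p_{jl}$ are $\alpha$-Hölder with constant $C_0$, and $J=o(m^{\alpha/6})$.

For Lipschitz densities this puts no further restriction on $J$. Let $\mathbb B$ be a standard two-sided Brownian motion, and let $\mathcal G$ be the greatest convex minorant of $\mathbb B(x)+x^2$.

**Theorem 1.** *Suppose that C1–C4 hold and $LJ=o(m^{1/6})$.*

(i) *Let $a=a_n\neq0$ be nonrandom. In case (b), assume that the errors are Gaussian or that $\|\mathbf US^{-1}a\|_\infty=o(s(a))$. Then*
$$\frac{a'(\hat\beta-\beta_0)}{\sigma s(a)}\xrightarrow{d}N(0,1). \tag{2.4}$$
*In case (a), $s(a)$ may be replaced by $(a'\Sigma^{-1}a/n)^{1/2}$.*

(ii) *Assume also C5. Fix $j$ and $w\in(0,1)$. Suppose that $h_j$ and $p_j$ do not depend on $n$, and that $h_j$ is differentiable at $w$. Then*
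$$(n-d-1)^{1/3}\left(\frac{2p_j(w)}{\sigma^2\dot h_j(w)}\right)^{1/3}\{\hat h_j(w)-h_j(w)\}\xrightarrow{d}\dot{\mathcal G}(0). \tag{2.5}$$

The oracle isotonic estimator satisfies (2.5) with $n$ in place of $n-d-1$. Under the conditions of part (ii), the oracle property therefore holds exactly when $d/n\to0$. If $d/n\to\lambda\in(0,1)$, the limit is multiplied by $(1-\lambda)^{-1/3}$. If $d/n\to1$, the rate changes.

Here is an intuitive explanation. Eliminating $\beta$ approximately replaces the Euclidean criterion by the quadratic form of $M$. Since $\operatorname{tr}M=\sum_{i,k}M_{ik}^2=m$, this form behaves, on functions of $W$, like a sum over $m$ independent observations.

**Remark 2.2.** For fixed $d$ and $J$, bounded centered $X$ and pairwise independent $W^j$, case (a) gives the limits in Cheng (2009, Theorem 1) under finite error variance. There are two differences in formulation. First, we fit an intercept. Second, C1 takes $\gamma=1$ in Cheng's condition $|h_j(w)-h_j(u)|\ge C|w-u|^\gamma$. Step (A.12) of that paper bounds $|w-h_j^{-1}(\hat h_j(w))|$ by a multiple of $|\hat h_j(w)-h_j(w)|$, which is what $\gamma=1$ provides. We do not treat $\gamma>1$.

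### 2.3. Asymptotic bias

The next theorem covers the boundary case in which $LJ$ is of order $m^{1/6}$. Let $\kappa=-E\,\mathcal G(0)$, a finite positive constant.

**Theorem 2.** *Suppose that C1–C5 hold, and that the $h_j$ have derivatives that are equicontinuous over $j$ and $n$. Put*
$$\Delta_n=\kappa\,m^{1/3}S^{-1}\sum_{j=1}^J\int_0^1\left(\frac{2\sigma^4p_j(w)}{\dot h_j(w)}\right)^{1/3}\dot\zeta_j(w)\,dw.$$
*Then, for every nonrandom $a=a_n\ne0$,*
$$a'(\hat\beta-\tilde\beta)=-a'\Delta_n+o_P(1)\,s(a). \tag{2.6}$$

The bias arises because the cumulative residuals along each isotonic covariate are nonnegative. They have order $m^{1/3}$, and their contributions can add up over the $J$ components.

## 3. Examples

**Example 3.1 (group effects).** Divide the observations, independently of the $W_i$ and the errors, into $d+1$ groups of size at least two. Let $X_i$ contain the indicators of $d$ of the groups. Then $\zeta_j=0$ and $M_{ii}\ge1/2$, so C3(b) holds. Under the remaining conditions of Theorem 1(ii), (2.5) applies even though the effects of small groups cannot be estimated consistently. For pairs, the limit is $2^{1/3}$ times the oracle limit.

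**Example 3.2 (Gaussian remainders).** Let the $U_i$ be i.i.d. $N(0,\Sigma)$ and independent of the $W_i$, and let $d/n\to\lambda<1$. Suppose that the functions $\Sigma^{-1/2}\zeta_j$ have two continuous, uniformly bounded derivatives. The following facts are standard.

- The smallest eigenvalue of $\Sigma^{-1/2}S\Sigma^{-1/2}/n$ is bounded away from zero with probability tending to one.
- $nM_{ii}/(n-1)$ has the $\mathrm{Beta}(m/2,d/2)$ law.
- $a'\Sigma^{-1}a/s(a)^2$ has the $\chi^2_{n-d}$ law.
- $\mathbf US^{-1}a/s(a)$ is uniform on the unit sphere orthogonal to the constant vector.

Thus Remark 2.1 applies with bounded $L$. Under C1, C2 and $J=o(n^{1/6})$,
$$\frac{\sqrt n\,a'(\hat\beta-\beta_0)}{(a'\Sigma^{-1}a)^{1/2}}\xrightarrow{d}N\Big(0,\frac{\sigma^2}{1-\lambda}\Big).$$

**Example 3.3 (sharpness in $J$).** Take any nonrandom $U_i$ with $S$ nonsingular, $\min_iM_{ii}\ge c_0m/n$ and $m\ge(\log n)^9$, and any $a\ne0$. Let $W$ be uniform on $[0,1]^J$, let the errors be standard normal, and set
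$$h_j(w)=w-\tfrac12,\qquad \zeta_j(w)=\frac{L\,(w-\frac12)}{\sqrt m\,s(a)}\,a.$$
Then C1, C2 and C3(b) hold, and the design densities are constant.

**Corollary 3.1.** *Consider Example 3.3.*

(i) *If $J=o(m^{1/6})$ and $LJm^{-1/6}\to\lambda<\infty$, the left side of (2.4) converges in distribution to $N(-2^{1/3}\kappa\lambda,1)$.*

(ii) *For every sufficiently large fixed integer $L$, (2.4) fails when $J=\lceil m^{1/6}/L\rceil$.*

Hence the condition $J=o(m^{1/6})$ in Theorem 1(i) cannot be relaxed to $J=O(m^{1/6})$, even for bounded $L$.

## 4. Discussion

Under our conditions the two dimensions act differently. Linear covariates reduce the effective sample size, while monotone components can accumulate a bias in $\hat\beta$.

Several questions remain. We do not know whether $d=o(\sqrt n)$ is necessary in case (a), and we do not claim that the exponent $9$ in C4 is optimal. Corollary 3.1 shows sharpness over the class of models considered. A larger $J$ may be possible for (2.5), or for (2.4) when $X$ depends on only a few isotonic covariates. Finally, $s(a)$ is observable when all $\zeta_j$ vanish, and (2.4) with $\hat\sigma$ then gives confidence intervals. We have not studied the estimation of $s(a)$ for large $d$ and unknown $\zeta_j$.

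## Appendix A. Proofs

Conditions C1–C4 hold throughout. The letters $c,C$ denote positive constants not depending on $n$, and "w.h.p." means with probability tending to one.

Let $P$ and $P_j$ be the laws of $W$ and $W^j$. For a function $f$ of $W$, the quantities $Pf$, $\operatorname{Var}f$, $\|f\|_1$, $\|f\|_2$ and covariances are computed under $P$ with $f$ held fixed. Write $[f]\in\mathbb R^n$ for the vector with entries $f(W_i)-Pf$. For an interval $I$, let $|I|$ be its length and $1_{jI}=1\{W^j\in I\}$.

In case (a), a linear change of variables gives $\Sigma=\mathrm{Id}$. Since $m/n\to1$, we also redefine $m=n$ in that case. Put $\tilde U_i=(1,U_i')'$ and $\tilde S=n^{-1}\sum_i\tilde U_i\tilde U_i'$. The fourth-moment condition gives

$$E\|\tilde S-\mathrm{Id}\|_F^2\le Cd^2/n\to0,\qquad E\|(\tilde S-\mathrm{Id})z\|^2\le Cd\|z\|^2/n. \tag{A.1}$$

As $nS^{-1}$ is a diagonal block of $\tilde S^{-1}$, we have $\|nS^{-1}-\mathrm{Id}\|=o_P(1)$. So in both cases, w.h.p.,

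$$s(\dot\zeta_j(w))\le2Lm^{-1/2}\quad\text{for all $j$ and almost all $w$}. \tag{A.2}$$

To treat the two cases together, let $M_0=\mathrm{Id}$ in case (a) and $M_0=M$ in case (b). This is a nonrandom projection of rank $m$. Define

$$D=M_0-M,\qquad \xi=M_0\varepsilon,\qquad \pi_i=(M_0)_{ii},\qquad \nu_j=m^{-1}\sum_i\pi_i\delta_{W_{ij}}.$$

Then $D=\Pi$ in case (a) and $D=0$ in case (b). Also $\|\pi\|^2\le\|M_0\|_F^2=m$, and the probability measure $\nu_j$ gives each $W_{ij}$ mass at least $c_0/n$.

We begin with some second-moment inequalities.

**Lemma A.1.** *Let $O_i$ be i.i.d. random elements determining $W_i$, and let $F,F_1,F_2$ be square-integrable functions of $O$. A bar denotes subtraction of the mean. For nonrandom weights, with suprema over intervals $I_1,I_2$,*

$$E\sup\Big|\sum_iz_i\,\overline{F1_{jI_1}1_{lI_2}}(O_i)\Big|^2\le C\,EF^2\sum_iz_i^2, \tag{A.3}$$

$$E\sup\Big|\sum_{i\ne k}z_{ik}\,\overline{F_11_{jI_1}}(O_i)\,\overline{F_21_{lI_2}}(O_k)\Big|^2\le C\,EF_1^2\,EF_2^2\sum_{i\ne k}z_{ik}^2. \tag{A.4}$$

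**Proof.** For (A.3), symmetrize and condition on the $O_i$. The resulting process is sub-Gaussian for the $L_2$ metric of the measure $\sum_iz_i^2F(O_i)^2\delta_{W_i}$. Rectangles in two coordinates form a VC class. Chaining therefore bounds the conditional second moment of the supremum by $C$ times the total mass of this measure (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6). Take expectations.

For (A.4), the decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) allows us to replace $O_k$ by an independent copy $O_k^*$, at the cost of an absolute constant in the second moment. Symmetrize each sample, condition on both, and order them by $W_{ij}$ and $W_{kl}^*$. The supremum is at most four times the largest absolute double partial sum. Doob's inequality, applied in each index, bounds the second moment of that maximum by $16\sum z_{ik}^2F_1(O_i)^2F_2(O_k^*)^2$. Take expectations. □

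We say that a random seminorm $T$ on $\mathbb R^n$ has *size* $t=t_n$ if, w.h.p., $T\le\Xi T_0$, where $\Xi=O_P(1)$ and $T_0$ is a random seminorm satisfying

$$E\sup_{I\subset B}T_0([1_{jI}])^2\le t^2|B|,\qquad ET_0([\phi])^2\le t^2\operatorname{Var}\phi \tag{A.5}$$

for all $j$, all intervals $B$ and all nonrandom additive functions $\phi$.

Let $v=\mathbf US^{-1}a$, so that $\|v\|=s(a)$. Let $\ell(x)$ be the largest, over $j$, of the Lipschitz constants of $w\mapsto\zeta_j(w)'S^{-1}\mathbf U'x$. By (A.2), w.h.p.,

$$\ell(x)\le2Lm^{-1/2}\|\Pi x\|\quad\text{for all }x. \tag{A.6}$$

**Lemma A.2.** *The seminorms $|v'x|/s(a)$, $|\xi'x|$, $|\pi'x|$, $\|Dx\|$ and $\ell(x)$ have sizes $1$, $\sqrt m$, $\sqrt m$, $o(m^{1/4})$ and $o(1)$, respectively. Moreover, $\|D\varepsilon\|=o_P(m^{1/4})$ and $\ell(\varepsilon)=o_P(1)$.*

**Proof.** By (A.3) with $F=1_{jB}$ and a variance calculation, $|z'x|$ satisfies (A.5) with $t=C\|z\|$ for nonrandom $z$. This handles $\pi$, and also $v$ in case (b). It handles $\xi$ by conditioning, since $E\|\xi\|^2=\sigma^2m$.

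In case (b),
$$\ell(x)\le\sum_j\Big\{|x'\mathbf US^{-1}\dot\zeta_j(0)|+\int_0^1|x'\mathbf US^{-1}\ddot\zeta_j(u)|\,du\Big\}.$$
The vectors here are nonrandom, with norm at most $Lm^{-1/2}$. By Minkowski's inequality, $\ell$ has size $JLm^{-1/2}=o(1)$, and $E\ell(\varepsilon)\le2\sigma JLm^{-1/2}$.

In case (a), $\sum_i\tilde U_i[f]_i$ is centered for every nonrandom additive $f$. By (A.3) and the conditional moment bound, $|z'\sum_i\tilde U_ix_i|$ satisfies (A.5) with $t=C\sqrt n\|z\|$. Summing over coordinates, $\|\sum_i\tilde U_ix_i\|$ has size $\sqrt{nd}$. By (A.1), $\|\Pi x\|$ has size $\sqrt d$, and clearly $\|\Pi\varepsilon\|=O_P(\sqrt d)$. The claims on $D$ and $\ell$ now follow from $d=o(\sqrt n)$, (A.6) and $L\sqrt{d/n}\to0$.

Finally, $v'x=n^{-1}z'\tilde S^{-1}\sum_i\tilde U_ix_i$ with $z=(0,a')'$, and $\|(\tilde S^{-1}-\mathrm{Id})z\|=O_P(\sqrt{d/n})\|a\|$. Hence $|v'x|/s(a)$ has size $1+d/\sqrt n=O(1)$. □

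For a function $f_1$ of $W^j$ and a function $f_2$ of $W^l$, put
$$Q(f_1,f_2)=[f_1]'M_0[f_2]-m\operatorname{Cov}(f_1,f_2)-1\{j=l\}\,m(\nu_j-P_j)(f_1f_2).$$
Extend $Q$ bilinearly to sums of components. The next proof splits a quadratic form into a diagonal part and a degenerate U-statistic, as in Cattaneo et al. (2018).

**Lemma A.3.** *For all $j,l$ and intervals $B_1,B_2$,*
$$E\sup_{I_1\subset B_1,\,I_2\subset B_2}Q(1_{jI_1},1_{lI_2})^2\le Cm|B_1||B_2|. \tag{A.7}$$
*If $\phi$ is nonrandom and $E\{\phi(W)^2\mid W^l\}\le t^2$, then*
$$E\sup_{I\subset B}\big|[\phi]'M_0[1_{lI}]-m\operatorname{Cov}(\phi,1_{lI})\big|^2\le Cmt^2|B|. \tag{A.8}$$

**Proof.** For any $f_1,f_2$, the difference $[f_1]'M_0[f_2]-m\operatorname{Cov}(f_1,f_2)$ equals
$$\pi'[f_1f_2]-(Pf_1)\,\pi'[f_2]-(Pf_2)\,\pi'[f_1]+\sum_{i\ne k}(M_0)_{ik}[f_1]_i[f_2]_k.$$
Apply Lemma A.1 to each term. In (A.7), the first term is removed by the definition of $Q$ when $j=l$. When $j\ne l$, use $P(1_{jB_1}1_{lB_2})\le C_0|B_1||B_2|$. □

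**Lemma A.4.** *In probability, $\|\xi\|^2/m\to\sigma^2$ and $m^{-1}\sum_i\xi_i^21\{|\xi_i|>tm^{1/3}\}\to0$ for every $t>0$.*

**Proof.** Split each error into a bounded centered part and a centered remainder of arbitrarily small variance $\epsilon$. Write $\xi=\xi^{(1)}+\xi^{(2)}$ accordingly. Then $E\|\xi^{(2)}\|^2=\epsilon m$. For a fixed split, $\operatorname{Var}\|\xi^{(1)}\|^2=O(\|M_0\|_F^2)=O(m)$, which gives the first claim on letting $\epsilon\to0$.

Also $E\sum_i(\xi_i^{(1)})^4=O(\|\pi\|^2)=O(m)$, so $\max_i|\xi_i^{(1)}|=O_P(m^{1/4})$. Thus, w.h.p., $|\xi_i|>tm^{1/3}$ implies $|\xi_i|\le2|\xi_i^{(2)}|$. The second claim follows. □

We next use monotonicity to pass from indicators to the estimation error. Put $b=\hat\beta-\beta_0$ and
$$g_j=\hat h_j-h_j+\zeta_j'b-P_j(\hat h_j-h_j+\zeta_j'b),\qquad g=\sum_jg_j(W^j).$$
Let $\Lambda$ be the largest Lipschitz constant of the functions $\zeta_j'b$. Each $g_j$ is $\hat h_j$ minus a $\tau$-Lipschitz function, where $\tau=C_0+\Lambda$.

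Let $K$ be the power of two with $m^{1/3}\le K<2m^{1/3}$. By C4, $J=o(\sqrt K)$ and $\log n\le K^{1/3}$. Cut $[0,1]$ into left-closed *blocks* at the multiples of $1/K$ and at the points $2^{-k}$ and $1-2^{-k}$ with $1/(2n)<2^{-k}\le1/K$. Call a block *regular* if it lies in $[K^{-2},1-K^{-2})$.

Set $\omega_B=1$ for regular blocks and $\omega_B=(\log n)^{-2}$ for the $O(\log n)$ other blocks. Then
$$\sum_B\omega_B^{-1}\le C(K+\log^3n)\le CK.$$

Consider all blocks of length at least $K^{-2}/2$, together with the $K$ cells between consecutive multiples of $1/K$. Their reciprocal lengths sum to $O(K^2)$. By (A.3), the maximum over $j$ and these sets $B$ satisfies

$$\eta:=\max_{j,B}\,\sup_{I\subset B}\frac{|(\nu_j-P_j)I|}{|B|}=O_P\big(\sqrt{JK^2/m}\big)=o_P(1). \tag{A.9}$$

In particular, $|(\nu_j-P_j)I|\le\eta(|I|+2/K)$ for every interval $I$.

Let $V_{jB}$ be $\sup_B|g_j|$ plus the total variation of $g_j$ on the block $B$, and define
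$$\rho^2=\sum_{j,B}\omega_B|B|V_{jB}^2.$$
On $B=[t_1,t_2)$ we have $g_j1_B=g_j(t_1)1_B+\int_{(t_1,t_2)}1_{[t,t_2)}\,dg_j(t)$. This is a signed mixture of interval indicators with total mass at most $V_{jB}$. The Cauchy–Schwarz inequality therefore gives, for any seminorm $T$,

$$T([g])\le\rho\Big\{\sum_{j,B}\frac{\sup_{I\subset B}T([1_{jI}])^2}{\omega_B|B|}\Big\}^{1/2}. \tag{A.10}$$

The same argument applies to the linear functional in (A.8), and to each argument of $Q$. Taking expectations of the sums in braces, we obtain

$$T([g])=O_P(t\sqrt{JK})\,\rho\ \text{ if $T$ has size }t,\qquad Q(g,g)=O_P(\sqrt m\,JK)\,\rho^2. \tag{A.11}$$

Let $g_j^\circ$ equal $g_j$ on the regular blocks and zero elsewhere, and let $g_j^\partial=g_j-g_j^\circ$. The definition of $\rho$ and the Cauchy–Schwarz inequality give

$$\sum_j\|g_j^\circ\|_2^2\le C\rho^2,\qquad\sum_j\|g_j\|_1\le C\sqrt J\rho,\qquad\sum_j\|g_j^\partial\|_1\le C\sqrt J\rho\,\frac{\log n}K. \tag{A.12}$$

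**Lemma A.5.** *W.h.p., $[g]'M[g]\ge cm\rho^2-C\tau^2JK$.*

**Proof.** We first show that, w.h.p.,

$$\rho^2\le C\sum_j\big(\nu_jg_j^2+\tau^2K^{-2}\big). \tag{A.13}$$

A regular block $B$ has two neighbors $B^-$ and $B^+$ whose lengths are within a factor two of $|B|$. By monotonicity of $\hat h_j$,
$$\sup_B|g_j|\le\inf_{B^-}|g_j|+\inf_{B^+}|g_j|+3\tau|B|.$$
On every block, $V_{jB}\le3\sup_B|g_j|+2\tau|B|$. Since $\nu_j(B^\pm)\ge c|B|$ by (A.9), it follows that
$$|B|V_{jB}^2\le C\nu_j(g_j^21_{B^-\cup B^+})+C\tau^2|B|^3.$$
Summation proves (A.13) for the contribution of the regular blocks.

Now let $B\subset[0,K^{-2})$ have left endpoint $t$, so that $|B|\le\max(t,1/n)$. The right boundary is treated symmetrically. By a union bound, w.h.p. every subinterval of $[0,1]$ of length $C\log n/n$ contains an observation, in every coordinate.

Let $\mathcal I$ consist of the smallest $W_{ij}$ and all $W_{ij}\le t$. Then $\mathcal I\subset[0,1/K]$ and $\nu_j(\mathcal I)\ge c|B|/\log n$. On $B$, the function $\hat h_j$ is at least its values on $\mathcal I$ and at most its values on $[1/K,2/K)$. The latter interval has $\nu_j$-mass at least $c/K$. Hence
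$$|B|V_{jB}^2\le C\log n\,(\nu_jg_j^2+\tau^2K^{-2}).$$
Multiplying by $\omega_B$ and summing over the $O(\log n)$ such blocks completes the proof of (A.13).

Since $JK=o(\sqrt m)$, (A.11) shows that $Q(g,g)$ and $\|D[g]\|^2$ are both $o_P(m)\rho^2$. Therefore
$$m^{-1}[g]'M[g]=\sum_j\nu_jg_j^2+\sum_{j\ne l}P(g_jg_l)+o_P(1)\rho^2.$$
By (A.9), $\sum_j|(\nu_j-P_j)(g_j^\circ)^2|\le C\eta\rho^2$. By (A.12), the bound on $p_{jl}$ and $Pg_j^\circ=-Pg_j^\partial$,
$$\sum_{j\ne l}|P(g_jg_l)-\operatorname{Cov}(g_j^\circ,g_l^\circ)|+\sum_j(Pg_j^\circ)^2\le C\frac{J\log n}K\rho^2=o(1)\rho^2.$$
These bounds and C2 give
$$m^{-1}[g]'M[g]=\sum_j\nu_j(g_j^\partial)^2+\operatorname{Var}\sum_jg_j^\circ+o_P(1)\rho^2\ge c\sum_j\nu_jg_j^2-o_P(1)\rho^2.$$
Now apply (A.13). □

**Proof of Proposition 2.1.** Let $r$ be the vector of residuals, and put
$$R_j(w)=\sum_ir_i1\{W_{ij}\le w\},\qquad A=\sum_j\int_0^1R_j(w)\,dw.$$
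Optimality in $\mu$ and $\beta$ gives $\sum_ir_i=0$ and $\sum_ir_iX_i=0$. Adding an upward step to $\hat h_j$ is always feasible, so $R_j\ge0$. An existing jump can be changed in either direction, so $R_j$ vanishes just before each jump of $\hat h_j$, and $r'[\hat h_j]=0$.

For a Lipschitz function $f$ of $W^j$, summation by parts gives $r'[f]=-\int R_j\dot f$. By (2.2),

$$\mathbf U'r=\sum_j\int R_j\dot\zeta_j,\qquad\text{and hence}\qquad|x'\Pi r|\le A\,\ell(x)\ \text{ for all }x. \tag{A.14}$$

Since $r$ differs from $\varepsilon-\mathbf Ub-[g]$ by a constant vector,

$$b=S^{-1}\mathbf U'(\varepsilon-[g]-r),\qquad r=M(\varepsilon-[g])+\Pi r. \tag{A.15}$$

W.h.p., $\ell(\varepsilon)\le c_0$, and then the functions $h_j-\zeta_j'(\tilde\beta-\beta_0)$ are nondecreasing. Together with $\tilde\beta$ and a suitable intercept, they give a feasible fit with residual $M\varepsilon$. Thus $\|r\|^2\le\|M\varepsilon\|^2$, that is,

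$$[g]'M[g]+\|\Pi r\|^2\le2\varepsilon'M[g]=2\xi'[g]-2(D\varepsilon)'D[g]=O_P(\sqrt{mJK})\,\rho. \tag{A.16}$$

By Lemma A.5, $\rho+m^{-1/2}\|\Pi r\|=O_P(\sqrt J/K)\,\tau$. By (A.15), (A.6), (A.11) and Lemma A.2,
$$\Lambda\le\ell(\varepsilon)+\ell([g])+\ell(r)\le o_P(1)+\{o_P(J/\sqrt K)+O_P(L\sqrt J/K)\}\,\tau.$$
The right side is $o_P(1)(1+\Lambda)$, so $\Lambda=o_P(1)$ and $\rho=O_P(\sqrt J/K)$.

It follows that, w.h.p., each $h_j-\zeta_j'b$ has slope at least $c_0/2$. Using $r'[\hat h_j]=0$ and (A.14)–(A.16),
$$\frac{c_0}2A\le\sum_j\int R_j(\dot h_j-\dot\zeta_j'b)=r'[g]\le\varepsilon'M[g]+A\,\ell([g])=O_P(JK)+o_P(1)A.$$
We have shown that

$$\Lambda=o_P(1),\qquad\rho=O_P(\sqrt J/K),\qquad A=O_P(JK)=o_P(\sqrt m). \tag{A.17}$$

In particular, $\sqrt{JK}\rho=O_P(Jm^{-1/6})=o_P(1)$.

From (A.14) and (A.15),

$$a'(\hat\beta-\tilde\beta)=-v'[g]-\sum_j\int R_j\,a'S^{-1}\dot\zeta_j. \tag{A.18}$$

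The first term is $O_P(Jm^{-1/6})s(a)$ by (A.11). The second is at most $2Lm^{-1/2}A\,s(a)$ in absolute value by (A.2). This proves (2.3).

Finally, $\|r-M\varepsilon\|^2=O_P(JK)=o_P(m)$ by (A.16), and $\|M\varepsilon\|^2/m\to\sigma^2$ in probability by Lemmas A.2 and A.4. □

For the local analysis, define
$$\chi_j(w)=\sum_{l\ne j}\int g_l(u)\frac{p_{jl}(w,u)}{p_j(w)}\,du,\qquad\theta_j(w)=h_j(w)-\zeta_j(w)'b-\int_0^1g_j-\chi_j(w).$$
We will use the following form of (A.15):

$$r'x=\xi'x-x'M_0[g]-x'D(\varepsilon-[g])+x'\Pi r. \tag{A.19}$$

Here $\|D(\varepsilon-[g])\|=o_P(m^{1/4})$ by Lemma A.2, (A.11) and (A.17).

In ordinary isotonic regression, $R_j$ is the gap between the cumulative sum diagram and its convex minorant, whose asymptotics were studied by Durot and Tocquet (2003). The next lemma gives the corresponding limit in our model. Its first step is a version of the switching argument of Groeneboom (1985).

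**Lemma A.6.** *Assume also C5.*

(i) *There are nonnegative variables $\Upsilon_{jw}$ with $E\Upsilon_{jw}^2\le C$ such that, w.h.p., $m^{-1/3}R_j(w)\le C(1+\Upsilon_{jw}^{8/5})$ for all $j$ and $w$.*

(ii) *Fix $w\in(0,1)$ and let $j=j_n$. Suppose that $p_j(w)\to p$ and $m^{1/3}\{h_j(w+xm^{-1/3})-h_j(w)\}\to qx$ for every $x$. Then*
$$\Big(m^{1/3}\{\hat h_j(w)-\theta_j(w)\},\ m^{-1/3}R_j(w)\Big)\xrightarrow{d}\Big(\Big(\frac{\sigma^2q}{2p}\Big)^{1/3}\dot{\mathcal G}(0),\ -\Big(\frac{2\sigma^4p}q\Big)^{1/3}\mathcal G(0)\Big).$$
*For two such sequences with different points $w$, the two pairs are asymptotically independent.*

**Proof.** For $x$ with $w_x=w+xm^{-1/3}\in[0,1]$, let $\iota_x=1\{W^j\le w_x\}-1\{W^j\le w\}$. Define
$$H(x)=m^{1/3}\nu_j\iota_x,\qquad Z(x)=m^{2/3}\nu_j\{(\hat h_j-\theta_j(w))\iota_x\}+m^{-1/3}r'[\iota_x],$$
and the convex function $\Gamma(y)=\sup_x\{yH(x)-Z(x)\}$.

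*Step 1: $\Gamma$ attains its minimum $m^{-1/3}R_j(w)$ at $\hat y=m^{1/3}\{\hat h_j(w)-\theta_j(w)\}$.* We have
$$yH(x)-Z(x)=(y-\hat y)H(x)-m^{2/3}\nu_j\{(\hat h_j-\hat h_j(w))\iota_x\}+m^{-1/3}\{R_j(w)-R_j(w_x)\}.$$
Monotonicity and $R_j\ge0$ give $\Gamma(\hat y)\le m^{-1/3}R_j(w)$.

For $y\ge\hat y$, take $w_x$ just before the first jump of $\hat h_j$ after $w$, or $w_x=1$ if there is none. For $y\le\hat y$, take $w_x$ just before the last jump at or before $w$, or $w_x=0$ if there is none. With these choices the first term is nonnegative, the second vanishes, and $R_j(w_x)=0$. So $\Gamma(y)\ge m^{-1/3}R_j(w)$ for all $y$.

*Step 2: approximation of $Z$.* Let
$$Z_0(x)=m^{2/3}P_j\{(h_j-h_j(w))\iota_x\}+m^{-1/3}\xi'[\iota_x].$$
The normalizations imply $\hat h_j-g_j=h_j-\zeta_j'b-\int_0^1g_j$. By the definition of $Q$,
$$[\iota_x]'M_0[g]=m\nu_j(g_j\iota_x)+mP_j(\chi_j\iota_x)+Q(\iota_x,g).$$
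Substitution in (A.19) yields

$$\begin{aligned}
m^{1/3}(Z-Z_0)(x)={}&m(\nu_j-P_j)\{(h_j-h_j(w))\iota_x\}-m\nu_j\{(\zeta_j-\zeta_j(w))'b\,\iota_x\}\\
&-mP_j\{(\chi_j-\chi_j(w))\iota_x\}\\
&+\chi_j(w)\pi'[\iota_x]-Q(\iota_x,g)-[\iota_x]'D(\varepsilon-[g])+[\iota_x]'\Pi r.
\end{aligned}$$

The supremum and the $\alpha$-Hölder constant of every $\chi_j$ are at most $C\sum_l\|g_l\|_1=O_P(J/K)$. With (A.9) and (A.17), the first three terms are therefore bounded by
$$Cm^{1/3}(1+x^2)\{\eta+\Lambda+O_P(JK^{-\alpha})\}=o_P(1)\,m^{1/3}(1+x^2).$$

Each of the last four terms is bounded, w.h.p., by $o_P(1)\,T(\iota_x)$. Here the $o_P(1)$ factor does not depend on $(j,w,x)$, and $T$ is a seminorm with $E\sup_{I\subset B}T(1_{jI})^2\le Cm|B|$. For the terms containing $\pi$, $D$ and $\Pi r$, this follows from Lemma A.2, (A.14) and (A.17). For $Q$, use (A.7) and (A.10), with the factor $\sqrt{JK}\rho$ and
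$$T(f)^2=\frac1{JK}\sum_{l,B}\frac{\sup_{I\subset B}Q(f,1_{lI})^2}{\omega_B|B|}.$$
The seminorm $T(f)=|\xi'[f]|$ satisfies the same moment bound.

For any such $T$, splitting the range of $|x|$ dyadically gives
$$\Big\{E\sup_x\frac{T(\iota_x)^2}{(1+|x|)^{3/2}}\Big\}^{1/2}\le Cm^{1/3}\sum_{k\ge0}2^{k/2-3k/4}\le Cm^{1/3}.$$
Let $\Upsilon_{jw}$ be the sum of $m^{-1/3}\sup_xT(\iota_x)/(1+|x|)^{3/4}$ over these five seminorms. Then $E\Upsilon_{jw}^2\le C$, and uniformly in $(j,w,x)$,

$$|Z(x)-Z_0(x)|\le o_P(1)\{1+x^2+\Upsilon_{jw}(1+|x|)^{3/4}\}. \tag{A.20}$$

The first term of $Z_0(x)$ is at least $c_0^2x^2/2$. So, w.h.p., for all $(j,w,x)$,

$$Z(x)\ge cx^2-1-2\Upsilon_{jw}(1+|x|)^{3/4},\qquad|H(x)|\le C(1+|x|). \tag{A.21}$$

Hence $m^{-1/3}R_j(w)\le\Gamma(0)\le C(1+\Upsilon_{jw}^{8/5})$, which is (i).

*Step 3: the limit.* Condition on $\xi$ and restrict $x$ to a compact interval. Then $m^{-1/3}\xi'[\iota_x]$ is a sum of independent centered processes. By Theorem 2.11.1 of van der Vaart and Wellner (1996), such a sum has a Gaussian limit if four conditions hold: a Lindeberg condition, uniformly small mean-square increments, an entropy condition, and convergence of covariances.

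Lemma A.4 gives the Lindeberg condition. The mean-square increment between $x_1$ and $x_2$ is at most $C|x_1-x_2|\,\|\xi\|^2/m$. The entropy condition holds because intervals form a VC class. By Lemma A.4 and C5, the covariances converge to those of $\sigma\sqrt p\,\mathbb B$.

For two different points $w$, the cross-covariances are $O(m^{-4/3}\|\xi\|^2)=o_P(1)$. This follows from disjointness of the intervals if the coordinates agree, and from $p_{jl}\le C_0$ otherwise. The two limits are thus independent.

By (A.9) and (A.20), $(H,Z)$ converges in distribution, uniformly on compact sets, to $(px,Z_\infty)$, where
$$Z_\infty(x)=\sigma\sqrt p\,\mathbb B(x)+pqx^2/2.$$
The bounds (A.21) localize the supremum defining $\Gamma(y)$. Its finite-dimensional distributions therefore converge to those of $\Gamma_\infty(y)=\sup_x\{ypx-Z_\infty(x)\}$.

Let $\mathcal G_\infty$ be the greatest convex minorant of $Z_\infty$. The law of the iterated logarithm gives $\mathcal G_\infty(0)<0=Z_\infty(0)$ almost surely, so $\mathcal G_\infty$ is linear near zero. By convex conjugacy, $\Gamma_\infty$ has the unique minimizer $\dot{\mathcal G}_\infty(0)/p$ and the minimum $-\mathcal G_\infty(0)$.

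Convergence of convex functions on a dense set implies locally uniform convergence. It also implies convergence of minima and minimizers when the limit has a unique minimizer. A Skorokhod representation, Step 1 and Brownian scaling now give (ii). □

**Proof of Theorem 1.** (i) By Proposition 2.1, it suffices to treat $a'(\tilde\beta-\beta_0)=v'\varepsilon$. In case (b), $v'\varepsilon/(\sigma\|v\|)$ is either exactly standard normal or satisfies the Lindeberg condition. In case (a), (A.1) gives
$$v'\varepsilon=n^{-1}\sum_ia'U_i\varepsilon_i+O_P(\|a\|d/n).$$
The variables $(a'U)^2\varepsilon^2/\|a\|^2$ are uniformly integrable, so the Lindeberg theorem applies again. We have already seen that $ns(a)^2/\|a\|^2\to1$ in probability.

(ii) By Lemma A.6(ii), it remains to prove that $\theta_j(w)-h_j(w)=o_P(1/K)$. Since $\int\zeta_j=0$, (A.2) gives $s(\zeta_j(w))\le2Lm^{-1/2}$. Proposition 2.1 then shows that $\zeta_j(w)'b=O_P(Lm^{-1/2})=o_P(1/K)$.

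For the remaining terms we use a dual form of the integral equation argument of Mammen and Yu (2007). Write
$$\int_0^1g_j+\chi_j(w)=\sum_lP_l(\psi_lg_l),\qquad\psi_j=\frac1{p_j},\quad\psi_l(u)=\frac{p_{jl}(w,u)}{p_j(w)p_l(u)}\ \ (l\ne j).$$
The $\psi_l$ are uniformly bounded and uniformly $\alpha$-Hölder. By C2 and the Riesz representation theorem, there is a nonrandom $\phi=\sum_l\phi_l$, with centered components, such that
$$\operatorname{Cov}(\phi,f)=\sum_lP_l(\psi_lf_l)$$
for every additive $f$ with centered square-integrable components. We must show that $\operatorname{Cov}(\phi,g)=o_P(1/K)$.

Taking $f=\phi$ gives $\sum_l\|\phi_l\|_2^2\le CJ$, so $\sum_l\|\phi_l\|_2\le CJ$. Taking $f$ to depend on one coordinate gives
$$\phi_l=\psi_l-P_l\psi_l-\sum_{k\ne l}E(\phi_k\mid W^l).$$
By C2 and C5, the supremum and the $\alpha$-Hölder constant of $\phi_l$ are therefore at most $CJ$.

Let $\varphi_l$ interpolate $\phi_l$ linearly between the multiples of $1/K$, and let $\varphi=\sum_l\varphi_l$. Then $\|\phi_l-\varphi_l\|_\infty\le CJK^{-\alpha}$, and $\varphi_l$ has Lipschitz constant at most $CJK^{1-\alpha}$. Condition C5 gives $J^2K^{-\alpha}\to0$. By Minkowski's inequality, $E(\varphi^2\mid W^l)\le CJ^2$ for every $l$.

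Apply the upper bound of C2 to the $g_l^\circ$, and the last bound of (A.12) to the $g_l^\partial$. This gives
$$|\operatorname{Cov}(\phi-\varphi,g)|\le CJ^{3/2}K^{-\alpha}\rho\,(1+J\log n/K)=o_P(1/K).$$
Next, (A.8), (A.10) and (A.17) give
$$m\operatorname{Cov}(\varphi,g)=[\varphi]'M_0[g]+o_P(J\sqrt m).$$
Use (A.19) with $x=[\varphi]$. By Lemma A.2, (A.14) and (A.17), the terms containing $\xi$, $D$ and $\Pi r$ are $O_P(J\sqrt m)$. Summation by parts gives
$$|r'[\varphi]|\le CJK^{1-\alpha}A=O_P(J^2K^{2-\alpha}).$$
Both $J\sqrt m$ and $J^2K^{2-\alpha}$ are $o(K^2)$. Hence $\operatorname{Cov}(\varphi,g)=o_P(K^2/m)=o_P(1/K)$, as required. □

**Proof of Theorem 2.** Put $\gamma_j=(2\sigma^4p_j/\dot h_j)^{1/3}$, which is uniformly bounded. We have $0<\kappa<\infty$, because $0<-\mathcal G(0)\le\sup_x\{-\mathbb B(x)-x^2\}$ and this supremum is integrable. We claim that, for nonrandom measurable $f_j$ with $|f_j|\le1$,

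$$\frac1J\sum_j\int_0^1f_j(w)\{m^{-1/3}R_j(w)-\kappa\gamma_j(w)\}\,dw=o_P(1). \tag{A.22}$$

For a fixed $t>0$, let
$$e_j(w)=\min\{m^{-1/3}R_j(w),t\}-E\min\{-\gamma_j(w)\mathcal G(0),t\}.$$
Fix $w_1\ne w_2$ in $(0,1)$ and any index sequences $j_n,l_n$. Every subsequence has a further subsequence along which the relevant values of the densities and derivatives converge. By equicontinuity, Lemma A.6(ii) applies along it. Hence
$$\max_{j,l}|Ee_j(w_1)e_l(w_2)|\to0.$$
By dominated convergence, $J^{-1}\sum_j\int f_je_j\to0$ in mean square.

On the event in Lemma A.6(i), the variables $m^{-1/3}R_j(w)$ have uniformly bounded moments of order $5/4$. On that event, truncation at $t$ changes their average by at most $Ct^{-1/4}$ in expectation. The truncated means converge uniformly to $\kappa\gamma_j(w)$ as $t\to\infty$. This proves (A.22).

In case (b), take $f_j=\sqrt m\,a'S^{-1}\dot\zeta_j/\{Ls(a)\}$. In case (a), this function differs uniformly by $o_P(1)$ from the nonrandom function $a'\dot\zeta_j/(L\|a\|)$. Since $A=O_P(JK)$, (A.22) applies to it as well. Substitution in (A.18) gives
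$$a'(\hat\beta-\tilde\beta)+a'\Delta_n=\{O_P(Jm^{-1/6})+o_P(LJm^{-1/6})\}\,s(a),$$
and C4 yields (2.6). □

**Proof of Corollary 3.1.** In Example 3.3, $a'(\tilde\beta-\beta_0)/s(a)$ is standard normal and $a'\Delta_n/s(a)=2^{1/3}\kappa LJm^{-1/6}$. Part (i) follows from Theorem 2 with $\alpha=1$.

For (ii), suppose that (2.4) holds with $J=\lceil m^{1/6}/L\rceil$ for each of infinitely many integers $L_1<L_2<\cdots$. Choose $n_1<n_2<\cdots$ so that two things hold for all $n\ge n_k$: first, $m^{1/6}\ge kL_k$; second, the Kolmogorov distance between the two sides of (2.4), in the model with $L=L_k$, is at most $1/k$.

Now use $L=L_k$ for $n_k\le n<n_{k+1}$. Along this sequence of models (2.4) holds, while $J=o(m^{1/6})$ and $LJm^{-1/6}\to1$. This contradicts (i). □
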